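# Learning Under Every Pure-Past Action Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterise the reinforcement learning problems that remain learnable whatever pure-past action mask (PPAM) is imposed on the agent. A problem consists of a fixed reward and an arbitrary finite class of possible environments, which may be partially observable. We prove that the number of episodes needed under the worst mask is determined by one combinatorial parameter, a star number, up to factors polynomial in the horizon, the inverse accuracy, the number of observation features and the logarithm of the class size. It follows that optimistic posterior sampling is a universal safe learner: if each mask admits some sample-efficient learner, then this one algorithm is sample-efficient under all masks. Conditions of this kind are known to be sufficient for learning, and without masks they are not necessary. Our main contribution is their necessity under masks. The proof builds a history-dependent mask that makes many behaviours almost equally valuable without changing the reward. Finally, we show that the characterisation fails for Markovian masks.

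## 1 Introduction

In provably safe reinforcement learning (RL), an agent must respect its constraints while it is still learning (Krasowski et al. 2023). A common way to achieve this is to withhold unsafe actions. Preemptive shields (Alshiekh et al. 2018) do so with an automaton. Pure-past action masks (Varricchione et al. 2024) do so with one past-time temporal formula per action. In both cases the constraint may depend on the whole history, and it is specified separately from the agent's reward.

Varricchione et al. (2024) show that learning under a PPAM reduces to learning in a product MDP, and that no optimal safe policy is lost. Their experiments suggest that masks can also speed up learning. This leaves open how many episodes safe learning takes. A mask removes bad choices, but it also removes experiments, and the best algorithm for a problem may depend on those experiments. If constraints and learners are to be designed separately, two questions need answers. Which problems stay learnable under *every* mask? And must the learner be redesigned for each mask?

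In this paper, we answer both questions, with no structural assumption on the environments or the reward. Let $N(\varepsilon)$ be the number of episodes that the best learner needs to reach accuracy $\varepsilon$ under the worst mask. Let $s(\varepsilon)$ be the *star number* of the problem, which counts improvements of size $\varepsilon$ that have to be tested separately. For horizon $H$, observation set $O$ and environment class $\mathcal E$, we prove

$$\frac{\varepsilon'^4}{128H}\,s(\varepsilon)-1\le N(\varepsilon'),\qquad N(2\varepsilon)=\mathcal O\!\left(\frac{(s(\varepsilon)+1)\log (2|\mathcal E|)}{\varepsilon^2}\right),$$

where $\varepsilon'=\varepsilon^2/\mathrm{poly}(H,\log|O|,\log(1/\varepsilon))$. Neither bound depends on the number of actions or the size of the mask. The upper bound is attained by optimistic posterior sampling. So whenever this algorithm is slow, there is a mask under which every algorithm is slow.

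The upper bound adapts a known analysis (Zhang 2022; Agarwal and Zhang 2022). The lower bound is our main result. Its difficulty is that a mask cannot make the agent commit to one policy from a list: allowing several policies also allows their hybrids. A hybrid may be so good that the hidden improvements no longer matter, and we may not alter the reward to prevent this. Equalising values separately at each step loses a factor exponential in $H$. We give a construction that uses the memory of the mask to lose only a polynomial factor.

## 2 Background

In this section, we fix the learning model and collect some facts about the Hellinger distance.

### 2.1 Episodic Decision Processes

Let $Act$ and $O$ be finite sets of actions and observations. If observations are valuations of Boolean features, then $\log_2|O|$ is the number of features.

A *history* of depth $h\le H$ is a sequence $x=a_1o_1\dots a_ho_h$. The empty history is the *root*, and histories of depth $H$ are *trajectories*. Every other history $x$ has a non-empty set $A(x)\subseteq Act$ of available actions, and for $a\in A(x)$ we call $xa$ a *move*. Histories and moves are the nodes of a tree, in which a node is *above* its extensions.

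**Definition 1 (Problem)** *An environment $M$ gives a distribution $M(\cdot\mid xa)$ on $O$ for every move $xa$. A problem is a finite set $\mathcal E$ of environments together with a reward $R$ mapping trajectories to $[0,1]$.*

This includes MDPs and POMDPs. Unknown or random rewards are covered by making them part of the observations.

A *policy* $\pi$ selects an available action at each history of depth less than $H$. We identify $\pi$ with the set of nodes whose actions all agree with it, including nodes of probability zero. We write $\pi|y$ for the set of trajectories of $\pi$ at or below a node $y$.

Let $M(y)$ be the product of the probabilities that $M$ gives to the observations in $y$. If $y\in\pi$, then $M(y)=\sum_{\tau\in\pi|y}M(\tau)$. The *value* of $\pi$ is $V_M(\pi)=\sum_{\tau\in\pi}M(\tau)R(\tau)$, where $\tau$ always ranges over trajectories.

### 2.2 Masks

**Definition 2 (Mask)** *A mask $K$ assigns a non-empty set $K(x)\subseteq A(x)$ to each history of depth less than $H$. A policy conforms to $K$ if $a\in K(x)$ for each of its moves $xa$.*

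A PPAM has a formula $\varphi_a$ of pure-past linear temporal logic for each action, and allows $a$ when the history satisfies $\varphi_a$. We count its fluents as part of the observation, so every non-blocking PPAM or preemptive shield defines a mask.

Conversely, suppose the fluents identify the initial instant, the current observation and the last action. Then each history is described by a formula using the "yesterday" operator $\ominus$. Taking disjunctions shows that every mask is a PPAM.

**Definition 3 (Safe Sample Complexity)** *A learner for $K$ plays one conforming policy per episode, chosen using its own randomness and the earlier trajectories, and finally outputs a conforming policy. $N(\varepsilon)$ is the least $n$ such that every mask has an $n$-episode learner whose output, in every $M\in\mathcal E$, has expected value within $\varepsilon$ of the best conforming policy.*

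Note that the learner may be tailored to the mask and to the problem.

### 2.3 Hellinger Distance

For environments $M,Q$ and a set $U$ of trajectories, let

$$D_{M,Q}(U)=\sum_{\tau\in U}\left(\sqrt{M(\tau)}-\sqrt{Q(\tau)}\right)^2 .$$

Thus $D_{M,Q}(\pi)$ is the squared Hellinger distance between the two laws of an episode of $\pi$. If $U$ lies within one policy, Cauchy–Schwarz gives

$$\sum_{\tau\in U}|M(\tau)-Q(\tau)|\le2\sqrt{D_{M,Q}(U)}.\tag{1}$$

Since rewards lie in $[0,1]$, it follows that

$$|V_M(\pi)-V_Q(\pi)|\le\min\left\{1,\sqrt{D_{M,Q}(\pi)}\right\}.\tag{2}$$

For $y\in\pi$, the Euclidean triangle inequality gives

$$\left(\sqrt{M(y)}-\sqrt{Q(y)}\right)^2\le D_{M,Q}(\pi|y).\tag{3}$$

The next lemma is a form of Hellinger subadditivity (Jayram 2009; Foster et al. 2021a). We include a proof.

**Lemma 1** *Let a learner play $\pi^1,\dots,\pi^n$, and let $Y\in[0,1]$ be a function of its randomness and the trajectories. Then*

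$$\mathbb E_MY\le\mathbb E_QY+3\sqrt{J},\qquad\text{where } J=\mathbb E_Q\sum_{t=1}^n D_{M,Q}(\pi^t).$$

*Proof.* Work under $Q$. Let $S_t=\prod_{j\le t}\sqrt{M(\tau_j)/Q(\tau_j)}$, and let $S$ be the final value of this process when it is stopped on first exceeding 2. As $S_t^2$ is a supermartingale, $\mathbb ES^2\le1$. The $t$-th factor has conditional mean $1-D_{M,Q}(\pi^t)/2$, and $S_{t-1}\le2$ before stopping. So $1-\mathbb ES\le J$, and hence $\mathbb E(S-1)^2\le2J$.

The total variation distance between the two laws of the interaction is $\mathbb E(1-S_n^2)_+$. Whether or not the process stops, $(1-S_n^2)_+\le2|S-1|$. The distance is therefore at most $2\sqrt{2J}$. □

## 3 The Star Number

In this section, we define the parameter that governs safe learning. It is a one-sided, trajectory-level variant of the star numbers of Hanneke and Yang (2015) and Foster et al. (2021b). Its definition mentions neither masks nor learners. Throughout, $0<\varepsilon\le1$.

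**Definition 4 (Star Number)** *An $\varepsilon$-star of size $m$ consists of a centre $Q\in\mathcal E$ and pairs $(M_1,\pi_1),\dots,(M_m,\pi_m)$, with $M_i\in\mathcal E$, such that for each $i$*

$$V_{M_i}(\pi_i)\ge V_Q(\pi_i)+\varepsilon\qquad\text{and}\qquad\sum_{j\ne i}D_{M_i,Q}(\pi_j)\le1 .$$

*The star number $s(\varepsilon)$ is the largest size of an $\varepsilon$-star, or 0 if there is none.*

In words, $\pi_i$ does better in $M_i$ than the centre predicts, while all the other policies together say little about $M_i$. By (2), an environment occurs at most $1+\varepsilon^{-2}$ times in a star, so $s(\varepsilon)$ is finite.

**Example 1** *A lock has an unknown code $w\in\{0,1\}^H$. Entering the code opens the lock and earns reward 1. The agent observes only whether the lock opens, unless it uses an action* `peek`*, which displays $w$. Without a mask, one episode suffices. Yet $s(1)\ge2^H-1$: take one code as the centre, and pair every other code with the policy that enters it. A mask forbidding* `peek` *makes the problem exponentially hard.*

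In contrast, the usual well-behaved classes of MDPs have small stars. Suppose observations are the states of an MDP, and let $z_h$ be the state-action pair at step $h$. The class has *coverability* at most $C$ (Xie et al. 2023) if $\sum_z\max_\pi\Pr_Q^\pi[z_h=z]\le C$ for all $Q\in\mathcal E$ and all $h$. One can always take $C=|O||Act|$.

**Proposition 1** *A class of MDPs with coverability at most $C$ has $s(\varepsilon)\le32H^2C/\varepsilon^2$ for every reward.*

*Proof.* Take a star of size $m$ and fix a step $h$. Let $p_i(z)=\Pr_Q^{\pi_i}[z_h=z]$ and $P=\sum_ip_i$. Let $d_i(z)$ be the squared Hellinger distance between the next-state laws of $M_i$ and $Q$ at $z$, and let $t_i(z)\le\min\{1,\sqrt{d_i(z)}\}$ be their total variation distance. Data processing and the triangle inequality give $\sum_zp_j(z)d_i(z)\le4D_{M_i,Q}(\pi_j)$.

In $\sum_{i,z}p_i(z)t_i(z)$, the terms with $p_i(z)>P(z)/2$ total at most $C$. By Cauchy–Schwarz, the others total at most

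$$\Big(\sum_{i,z}2p_i^2/P\Big)^{1/2}\Big(\sum_{i,z}(P-p_i)d_i\Big)^{1/2}\le\sqrt{8Cm}.$$

Coupling $M_i$ and $Q$ step by step shows that $\sum_zp_i(z)t_i(z)$, summed over $h$, is at least $\varepsilon$. Hence $m\varepsilon\le H(C+\sqrt{8Cm})$, which gives the bound. □

## 4 Masked Posterior Sampling

In this section, we show that a small star number suffices for safe learning. The algorithm is the optimistic posterior sampling of Zhang (2022) and Agarwal and Zhang (2022), restricted to conforming policies, and the potential argument below is theirs. We allow the mask $K_t$ of episode $t$ to be chosen by an adversary who sees the earlier episodes.

**Definition 5 (Masked Posterior Sampling)** *Fix $\gamma\ge1$, and set $w_1(M)=1$ for all $M\in\mathcal E$. Let $\pi_{M,t}$ be a best policy for $M$ among those conforming to $K_t$, and let $V^*_{M,t}$ be its value in $M$. In episode $t$:*

- *draw $M_t$ with probability proportional to $w_t$;*
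- *play $\pi_{M_t,t}$ and observe the trajectory $\tau_t$;*
- *set $w_{t+1}(M)=w_t(M)\exp(V^*_{M,t}/\gamma)\sqrt{M(\tau_t)}$ for all $M$.*

The algorithm never violates a mask. For an MDP and a PPAM, $\pi_{M,t}$ is obtained by planning in the product MDP of Varricchione et al. (2024). The *regret* in the true environment $Q$ is $\mathbb E\sum_{t\le T}(V^*_{Q,t}-V_Q(\pi_{M_t,t}))$.

**Lemma 2** *Let $Q\in\mathcal E$, and let $(M,\pi)$ and $(M',\pi')$ be independent, identically distributed pairs with $M\in\mathcal E$. Put $I=\mathbb E\,D_{M,Q}(\pi')$. Then*

$$\mathbb E[V_M(\pi)-V_Q(\pi)]\le\varepsilon+\sqrt{6s(\varepsilon)I}.$$

*Proof.* Write $s=s(\varepsilon)$, and let $p$ be the probability that $V_M(\pi)-V_Q(\pi)\ge\varepsilon$. The left side is at most $\varepsilon+p$. Suppose $p>0$, so that $s\ge1$.

Draw $2s+2$ independent pairs conditioned on this event. For each $i$, the expectation of $\sum_{j\ne i}D_{M_i,Q}(\pi_j)$ is at most $(2s+1)I/p^2$. If this were at most $1/2$, Markov's inequality would give a draw in which at least $s+1$ of the sums are at most 1. Those pairs would form a star of size greater than $s$. Hence $p^2<(4s+2)I\le6sI$. □

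**Theorem 1** *Let $L=\max\{1,\ln|\mathcal E|\}$. For every $\varepsilon$, every true environment and every sequence of masks, masked posterior sampling has regret at most*

$$\varepsilon T+\gamma L+(9s(\varepsilon)+1)T/\gamma .$$

*In particular, $N(2\varepsilon)\le\lceil4(9s(\varepsilon)+1)L/\varepsilon^2\rceil$.*

*Proof.* Let $Q$ be the true environment, and write $s=s(\varepsilon)$. Put $Z_t=\sum_Mw_t(M)/w_t(Q)$, so that $Z_1=|\mathcal E|$ and $Z_t\ge1$.

Condition on the past and on $K_t$. Let $M,M'$ be independent draws proportional to $w_t$, and put $\zeta=(V^*_{M,t}-V^*_{Q,t})/\gamma$ and $I_t=\mathbb ED_{M,Q}(\pi_{M',t})$. As $|\zeta|\le1/\gamma\le1$, we have $1/3\le e^\zeta\le1+\zeta+\gamma^{-2}$. Using $\ln u\le u-1$,

$$\mathbb E\ln\frac{Z_{t+1}}{Z_t}\le\mathbb E\left[e^\zeta\left(1-\tfrac12D_{M,Q}(\pi_{M',t})\right)\right]-1\le\mathbb E\zeta+\frac1{\gamma^2}-\frac{I_t}6 .$$

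The regret of the episode is $-\gamma\,\mathbb E\zeta+\mathbb E[V_M(\pi_{M,t})-V_Q(\pi_{M,t})]$. By the last display and Lemma 2, it is at most

$$-\gamma\,\mathbb E\ln\frac{Z_{t+1}}{Z_t}+\frac1\gamma+\varepsilon+\sqrt{6sI_t}-\frac{\gamma I_t}6 .$$

The last two terms total at most $9s/\gamma$. Summing over $t$ proves the regret bound.

For the second claim, take $T$ to be the stated number and $\gamma=\sqrt{(9s+1)T/L}$. The regret is then at most $2\varepsilon T$, so it suffices to output the policy of a uniformly random episode. □

## 5 From Stars to Hard Masks

In this section, we prove the converse: every large star gives a mask that defeats all learners. We first build a mask under which an episode is informative about only a few environments of the star. We then tighten it until knowing the environment matters for acting well.

A *bonus* is a non-negative function $b$ on trajectories, and we write $b(\pi)=\sum_{\tau\in\pi}b(\tau)$. We abbreviate $D_{M_i,Q}$ to $D_i$.

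### 5.1 Limiting Information

**Lemma 3** *Let $m\ge2$, and let $V_{M_i}(\pi_i)\ge V_Q(\pi_i)+\varepsilon$ for $i=1,\dots,m$. Put $\delta_i=\sum_{j\ne i}D_i(\pi_j)$, and suppose $\frac1m\sum_i\delta_i\le\delta\le\varepsilon^2/(200H)$. Then there are a mask $B$, a set $\mathcal I$ of indices, and bonuses $b_i$, zero for $i\notin\mathcal I$, such that:*

*(a) each $b_i$ vanishes outside some policy $\sigma_i$ conforming to $B$, and $\frac1m\sum_ib_i(\sigma_i)\ge\varepsilon/8$;*

*(b) $V_{M_i}(\pi)\ge V_Q(\pi)+b_i(\pi)-2\sqrt{\delta_i}$ for all $i\in\mathcal I$ and all $\pi$ conforming to $B$;*

*(c) $\sum_{i\in\mathcal I}D_i(\pi)\le6H$ for all $\pi$ conforming to $B$.*

*Proof.* Call a move $z=xa$ of $\pi_i$ *private*, with *owner* $i$, if $z$ lies in no $\pi_j$ with $j\neq i$, but $x$ lies in some such $\pi_j$. No private move is above another. Each trajectory of $\pi_i$ either lies in another $\pi_j$ or passes through exactly one private move of $i$. The *gain* of $z$ is

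$$g(z)=\sum_{\tau\in\pi_i|z}(M_i(\tau)-Q(\tau))R(\tau)\le M_i(z).$$

By (1), the gains of the private moves of $i$ total at least $\varepsilon-2\sqrt{\delta_i}$.

*Selecting moves.* For $y\in\pi_j$, let $e_j(y)=\sum_{i\ne j}D_i(\pi_j|y)$. Then $\sum_je_j(\mathrm{root})\le\delta m$.

Colour each index red or blue by an independent fair coin. For a move $y$ lying in some blue policy, let $\kappa(y)$ be a blue index $j$ with $y\in\pi_j$ that minimises $e_j(y)$, and let $W(y)$ be this minimum. For other moves, let $W(y)=0$. Let $J(y)=\{j:y\in\pi_j\}$. The minimum is at most the average over the blue members of $J(y)$, so by symmetry

$$|J(y)|\,\mathbb EW(y)\le\sum_{j\in J(y)}e_j(y).\tag{4}$$

A private move $z=xa$ of $i$ is a *candidate* if $g(z)>0$, $i$ is red, and $x$ lies in a blue policy. A private move of positive gain is a candidate with probability at least $1/4$. So the candidates have expected total gain at least $m(\varepsilon-2\sqrt\delta)/4$. We *keep* a candidate if:

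1. $M_i(z)\le4Q(z)$;
2. $e_i(z)\le Q(z)$;
3. $W(y)\le Q(y)$ for every move $y$ strictly above $z$.

Suppose $z=xa$ fails condition 1. Then $g(z)\le M_i(x)\le4(\sqrt{M_i(x)}-\sqrt{Q(x)})^2$. By (3), this is at most $4D_i(\pi_j|x)$ for some $j\ne i$. The parents of different private moves of $i$ are incomparable, so these failures cost at most $4\delta_i$ for owner $i$, and $4\delta m$ in all.

The remaining candidates have $g(z)\le4Q(z)$. Those failing condition 2 have total $Q$-weight at most $\sum_ie_i(\mathrm{root})\le\delta m$.

For condition 3, the private moves of one owner below $y$ have total $Q$-weight at most $Q(y)$. So the failures have total $Q$-weight at most $\sum_y|J(y)|W(y)$. Each trajectory has $H$ moves above it, so by (4) this sum has expectation at most $H\delta m$.

The kept moves therefore have expected total gain at least

$$m\left(\tfrac14(\varepsilon-2\sqrt\delta)-(8+4H)\delta\right)\ge m\varepsilon/8 .$$

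Fix a colouring that achieves this, and let $\mathcal I$ be the set of red indices.

*The mask.* We define $B$ by three rules, and arbitrarily at histories that they do not reach.

- At a history above a kept move, allow exactly the actions that lead to or towards a kept move.
- Below a kept move, force its owner's policy.
- If a move $y$ is strictly above a kept move but its child $yo$ is not, force $\pi_{\kappa(y)}$ from $yo$ onwards.

In the last rule, $\kappa(y)$ is defined because the parent of a kept move lies in a blue policy.

For each kept move $z$ of $i$, let $b_i$ give the amount $g(z)$ to one trajectory of $\pi_i|z$. A conforming policy contains that trajectory exactly when it contains $z$. Following $\pi_i$ towards all the kept moves of $i$, and conforming elsewhere, gives a policy $\sigma_i$ as in (a).

Let $\pi$ conform to $B$, and let $i$ be red. The trajectories of $\pi$ below kept moves of $i$ contribute exactly $b_i(\pi)$ to $V_{M_i}(\pi)-V_Q(\pi)$. All its other trajectories lie in $\bigcup_{j\ne i}\pi_j$. So (1) gives (b).

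For (c), the trajectories forced by the last rule at a move $y\in\pi$ contribute at most $W(y)\le Q(y)$. Such moves occur at no more than $H-1$ depths, and the moves of $\pi$ at each depth have total $Q$-weight 1. The trajectories below a kept move $z\in\pi$ with owner $i$ contribute at most $e_i(z)+M_i(z)+Q(z)\le6Q(z)$. The total is at most $(H-1)+6\le6H$. □

### 5.2 Levelling Values

Under $B$, collecting a bonus may cost more reward than the bonus is worth. We measure its net worth under a mask $K$ by the *advantage*

$$\mathrm{adv}_i(K)=\max_\pi\big(V_Q(\pi)+b_i(\pi)\big)-\max_\pi V_Q(\pi)\ \ge0,$$

where both maxima range over policies conforming to $K$. The next lemma is the core of the paper. It finds one mask under which the average advantage is polynomially large.

**Lemma 4** *Let each of the bonuses $b_1,\dots,b_m$ vanish outside a policy $\sigma_i$ conforming to a mask $B$. Suppose $\frac1m\sum_ib_i(\sigma_i)\ge\eta$, where $0<\eta\le1$, and put $\Lambda=\lceil\log_2(4H|O|^H/\eta)\rceil$. Then there is a mask $K\subseteq B$ with*

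$$\frac1m\sum_i\mathrm{adv}_i(K)\ge\frac{\eta^2}{1536H^3\Lambda^2}.$$

*Proof.* A *part* at a node $y$ is a subtree rooted at $y$ that uses only actions allowed by $B$, retains at least one action at each of its non-final histories, and retains every observation after each of its moves. Let $B_y$ be the largest part at $y$. A part at the root determines a mask contained in $B$.

For a part $K$, let $v(K)\in[0,1]$ be the largest sum of $Q(\tau)R(\tau)$ over the trajectories of a policy within $K$. Let $v_i(K)$ be the same maximum with $b_i(\tau)$ added to each term, and let $\mathrm{adv}_i(K)=v_i(K)-v(K)$. These values are not normalised by $Q(y)$. So at a move, $v$ and $v_i$ are sums over the children, and at a history they are maxima.

*Step 1: locating the loss.* For a non-final history $x\in\sigma_i$, let $y=x\sigma_i(x)$ and $\ell_i(x)=\mathrm{adv}_i(B_y)-\mathrm{adv}_i(B_x)$. All of the bonus below $x$ is below $y$, so $v_i(B_x)=\max\{v(B_x),v_i(B_y)\}$. Hence

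$$\ell_i(x)=\min\{\mathrm{adv}_i(B_y),\ v(B_x)-v(B_y)\}\in[0,1].\tag{5}$$

Telescoping over the tree $\sigma_i$ gives $b_i(\sigma_i)=\mathrm{adv}_i(B)+\sum_{x}\ell_i(x)$.

If the mean of $\mathrm{adv}_i(B)$ is at least $\eta/2$, take $K=B$. Otherwise, the mean of $\sum_x\ell_i(x)$ is at least $\eta/2$. Each of these sums has at most $H|O|^H$ terms, so the terms of size at most $2^{-\Lambda}$ contribute at most $\eta/4$. The other terms fall into $H$ depths and $\Lambda$ dyadic ranges. There are therefore a depth $h<H$ and a number $\lambda\in(0,1/2]$ such that the sets

$$U_i=\{x\in\sigma_i\text{ of depth }h:\ \lambda<\ell_i(x)\le2\lambda\}$$

satisfy

$$\frac\lambda m\sum_i|U_i|\ge\frac\eta{8H\Lambda}.\tag{6}$$

For a part $K$, let $k_i(K)$ be the number of $x\in U_i$ whose move $x\sigma_i(x)$ belongs to $K$.

*Step 2: ladders.* Put $d=\lambda/(2H)$. A *ladder* at $y$ is a non-empty set of parts at $y$ whose values $v$ are pairwise at least $d$ apart. It has at most $1+1/d\le4H/\lambda$ members. We construct random ladders from depth $h$ up to the root. At each move $y$ leaving a history of depth $h$, we start with the ladder $\{B_y\}$.

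*At a history*, pool the ladders of its moves. Let $t$ be the largest value in the pool. Remove all parts with values in $(t-d,t]$ and unite them. Repeat until the pool is empty. Each group has at most one part per action, so its union is a part of value $t$. The unions form a ladder that is at least as large as each input ladder.

*At a move*, let $r_o\ge1$ be the expected size of the random ladder at the child with observation $o$. We first resample this ladder so that its size is always at most $r_o+1$, without changing the probability that any given part belongs to it.

For this we use systematic sampling (Madow 1949). Order the parts by value, and give them consecutive half-open intervals in $[0,r_o)$ whose lengths are their inclusion probabilities. Draw $\xi$ uniformly from $[0,1)$, and select the parts whose intervals meet $\xi+\mathbb Z$. The intervals from one selected part to the next, inclusive, have total length greater than 1. Parts whose values are pairwise less than $d$ apart have total inclusion probability at most 1. So the selected parts form a ladder.

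Now draw the resampled ladders of the children independently. Start with the lowest part in each. Move the children up their ladders one step at a time, in a uniformly random order of all the steps, until each reaches its top. Every configuration visited is a part at the move, and every step raises $v$ by at least $d$. The configurations therefore form a ladder. Its expected size $r$ satisfies

$$r-1=\sum_o(r_o-1).\tag{7}$$

*Step 3: each counted move gives an advantage.* By (5), the starting parts satisfy $\mathrm{adv}_i\ge\lambda k_i$. An inequality $\mathrm{adv}_i\ge ck_i$ is preserved at a move, because both sides add.

At a history, at most one member of a group has $k_i>0$, since all counted moves lie in $\sigma_i$. The advantage of the union is at least that member's advantage minus $d$. As $k_i$ is an integer and advantages are non-negative, the union satisfies $\mathrm{adv}_i\ge(c-d)k_i$.

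There are at most $H$ levels of histories. So every part $K$ in a root ladder satisfies

$$\mathrm{adv}_i(K)\ge\lambda k_i(K)/2.\tag{8}$$

*Step 4: many moves are counted.* Let $y$ be a history of depth $h$ or a node above one. Let $r(y)$ be the expected size of its ladder, let $C_i(y)$ be the expected sum of $k_i$ over that ladder, and let $u_i(y)$ be the number of members of $U_i$ at or below $y$. Resampling changes neither $r$ nor $C_i$. We prove by induction that

$$C_i(y)\,\frac{r(y)-1}{r(y)+1}\ge\frac{u_i(y)^2}3.\tag{9}$$

This is trivial when $u_i(y)=0$. If $x\in U_i$, then by (5) the value of $B_{x\sigma_i(x)}$ is more than $d$ below $v(B_x)$. So $r(x)\ge2$ and $C_i(x)=1$, which gives (9).

At a higher history $x\in\sigma_i$, the numbers $C_i$ and $u_i$ equal those of the move $x\sigma_i(x)$, and $r$ is no smaller. So (9) is preserved.

At a move, write $C,r$ for its quantities and $C_o,r_o,u_o$ for those of its children. Condition on the ladder of child $o$, and let $n_o\le r_o+1$ be its size. Each step of another child is equally likely to occur while child $o$ is at any one of its $n_o$ parts. By independence and (7), the expected number of such steps is $r-r_o$. So each part of child $o$ appears in an expected number of configurations equal to

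$$1+\frac{r-r_o}{n_o}\ge\frac{r+1}{r_o+1}.$$

Thus $C\ge\sum_oC_o(r+1)/(r_o+1)$. By induction, $u_o>0$ implies $r_o>1$, and

$$C\,\frac{r-1}{r+1}\ge\frac{r-1}3\sum_{o:\,u_o>0}\frac{u_o^2}{r_o-1}\ge\frac13\Big(\sum_ou_o\Big)^2,$$

where the last step is Cauchy–Schwarz together with (7). This proves (9).

*Step 5: choosing the mask.* By (8) and (9), the sum of $\frac1m\sum_i\mathrm{adv}_i(K)$ over the root ladder has expectation at least $\frac\lambda{6m}\sum_i|U_i|^2$. The ladder has at most $4H/\lambda$ members. So some part $K$ satisfies

$$\frac1m\sum_i\mathrm{adv}_i(K)\ge\frac{\lambda^2}{24H}\Big(\frac1m\sum_i|U_i|\Big)^2,$$

and (6) completes the proof. □

Randomness is used only to show that $K$ exists. The mask itself is deterministic.

### 5.3 The Characterisation

**Theorem 2** *Let $\Lambda=\lceil\log_2(32H|O|^H/\varepsilon)\rceil$ and $\varepsilon'=\varepsilon^2/(2^{19}H^3\Lambda^2)$. Every problem satisfies*

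$$s(\varepsilon)\le\frac{128H\,(N(\varepsilon')+1)}{\varepsilon'^4}.$$

*Proof.* Take an $\varepsilon$-star of size $s=s(\varepsilon)$ with centre $Q$, and put $\delta=\varepsilon'^2/4$. If $\delta s<2$, the claim holds. Otherwise let $m=\lfloor\delta s\rfloor$, so that $m\ge2$ and $m\ge\delta s/2$.

For a uniformly random set of $m$ indices, the sum of $D_i(\pi_j)$ over its ordered pairs $i\ne j$ has expectation at most $s(m/s)^2\le\delta m$. Fix a set that achieves this, and apply Lemma 3 to it. Then apply Lemma 4 with $\eta=\varepsilon/8$. We obtain a mask $K\subseteq B$ with

$$\frac1m\sum_{i\in\mathcal I}\mathrm{adv}_i(K)\ge4\varepsilon'.$$

Consider a learner for $K$ that has accuracy $\varepsilon'$, plays $\pi^1,\dots,\pi^n$ with $n=N(\varepsilon')$, and outputs $\hat\pi$. Let $V^*$ be the best conforming value in $Q$, and let $i\in\mathcal I$.

By Lemma 3(b), the best conforming value in $M_i$ is at least $V^*+\mathrm{adv}_i(K)-2\sqrt{\delta_i}$. By (2), $V_{M_i}(\hat\pi)\le V^*+Y_i$, where $Y_i=\min\{1,\sqrt{D_i(\hat\pi)}\}$. Lemma 1, applied to $Y_i$, now gives

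$$\varepsilon'\ge\mathrm{adv}_i(K)-2\sqrt{\delta_i}-\mathbb E_Q\sqrt{D_i(\hat\pi)}-3\Big(\mathbb E_Q\sum_tD_i(\pi^t)\Big)^{1/2}.$$

Sum over $i\in\mathcal I$ and divide by $m$. All the policies involved conform to $B$, so Lemma 3(c) and concavity of the square root give

$$\varepsilon'\ge4\varepsilon'-2\sqrt\delta-\sqrt{6H/m}-3\sqrt{6Hn/m}\ge3\varepsilon'-8\sqrt{H(n+1)/m}.$$

Hence $m\le16H(n+1)/\varepsilon'^2$. The claim follows from $s\le2m/\delta$. □

Together, Theorems 1 and 2 answer the two questions of the introduction.

**Corollary 1** *Consider a family of problems in which $H$, $\log|O|$ and $\log|\mathcal E|$ are polynomial in a size parameter $p$. The following are equivalent:*

1. *there is a polynomial in $p$ and $1/\varepsilon$ such that, under each PPAM, some learner reaches accuracy $\varepsilon$ in that many episodes;*
2. *$s(\varepsilon)$ is bounded by a polynomial in $p$ and $1/\varepsilon$;*
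3. *masked posterior sampling with $\gamma=\sqrt{T/L}$ has regret at most $\varepsilon T$ under every sequence of masks, once $T$ exceeds a polynomial in $p$ and $1/\varepsilon$.*

*Proof.* Theorem 2 shows that 1 implies 2, since $1/\varepsilon'$ is polynomial. Theorem 1 shows that 2 implies 3. To obtain 1 from 3, keep the mask fixed and output the policy of a random episode. □

The result also applies to a single mask.

**Corollary 2** *Fix a mask $K$. Suppose that under each mask contained in $K$, some learner reaches accuracy $\varepsilon'$ in $n$ episodes. Then masked posterior sampling under $K$, with a suitable $\gamma$, reaches accuracy $2\varepsilon$ in $\mathcal O\big(H(n+1)L/(\varepsilon^2\varepsilon'^4)\big)$ episodes.*

*Proof.* Replace the availability function $A$ by $K$, and apply Theorems 1 and 2. □

So any super-polynomial advantage that another learner has over posterior sampling can be removed by forbidding more actions.

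## 6 Comparison with Markovian Masks and Other Limits

In this section, we give three examples. They show that history dependence, the factor $\log|\mathcal E|$ and the squaring of the accuracy are all needed. A mask on an MDP is *Markovian* if it depends only on the current state.

**Proposition 2** *For each $k$ there is a class of $2^k$ deterministic MDPs, with two actions and $H=k+2$, that needs no episodes under any Markovian mask. It has $s(1)\ge2^k-1$, and under a PPAM with one temporal operator it needs at least $2^{k-1}-1$ episodes for accuracy $1/2$.*

*Proof.* The agent first enters $k$ bits, and the state records them as it does so. After the last bit, the state is $signal$ if the bits equal an unknown code, and $quiet$ otherwise. The next state is always $gate$. There, action 1 earns reward 1 and action 0 earns nothing.

Under a Markovian mask, it is optimal to take action 1 at $gate$ if it is allowed, whatever the code.

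For a star, take one code as the centre. Pair each other code with the policy that enters it, and takes action 1 at $gate$ only after seeing $signal$.

Finally, consider the PPAM with $\varphi_0=true$ and $\varphi_1=(gate\to\ominus signal)$. Reward now requires the code. If the code is uniformly random, $n$ episodes and the output find it with probability at most $(n+1)/2^k$. □

Thus Theorem 2 is false for Markovian masks. The example also shows that the growth of the product MDP, here a constant factor, does not bound the statistical cost of a PPAM.

**Proposition 3** *For each $k\ge2$ there is a problem with $H=1$, $|\mathcal E|<2^k$ and $s(\varepsilon)\le2$ for all $\varepsilon$, such that $N(1/4)\ge k-1$.*

*Proof.* Environments $w$ and actions $a$ are non-zero vectors in $\mathbb F_2^k$. The observation $o$ is uniform on $w^\perp$, and the reward is 1 if $\langle a,o\rangle=0$ and 0 otherwise. Distinct environments have $D=1$ under every policy, so stars have size at most 2.

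Action $w$ has value 1, and all other actions have value $1/2$. Let $w$ be uniformly random. After at most $k-2$ episodes, its posterior is uniform on at least three vectors. The expected loss is then at least $1/3$. □

**Proposition 4** *Let $k\ge2$ be a prime and $\varepsilon=1/(2k)$. For each $t\ge1$ there is a problem with $H=2$ and $|\mathcal E|,|O|\le k^{t+1}$ such that $s(\varepsilon)\ge k^t$, while $N(5\varepsilon^2)$ is bounded by a polynomial in $k$ that does not depend on $t$.*

*Proof.* The first step has a single action. Its observation is a uniformly random affine map $c:\mathbb F_k^t\to\mathbb F_k$, whose values we read in $\{0,\dots,k-1\}$. The agent then chooses $a\in\mathbb F_k^t$ and observes a Bernoulli reward. In the environment $Q$, its mean is $c(a)/k$. In the environment $M_w$, for $w\in\mathbb F_k^t$, the mean is raised by $\varepsilon$ when $a=w$. The constant policies form a star of size $k^t$.

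Fix a mask, and let $top(c)$ be the largest value $c(a)$ among the allowed actions. In $M_w$, a best policy for $Q$ loses at most $\varepsilon\Pr[c(w)=top(c)]$. Let $S$ be the set of $w$ for which this probability is at least $2/k$.

The values $c(w)$ are pairwise independent. So the counts $X_j=|\{w\in S:c(w)=j\}|$ have mean $|S|/k$, and their variances total at most $|S|$. Hence

$$2|S|/k\le\mathbb E\max_jX_j\le|S|/k+\sqrt{|S|},$$

which gives $|S|\le k^2$.

Take a best conforming policy for $Q$, and one for each $M_w$ with $w\in S$. In every environment, one of these at most $k^2+1$ policies is within $2\varepsilon/k=4\varepsilon^2$ of optimal. Playing each of them polynomially often and choosing the empirically best loses at most a further $\varepsilon^2$ in expectation. □

## 7 Related Work

Shields (Alshiekh et al. 2018) and PPAMs (Varricchione et al. 2024) come with guarantees of safety and of preservation of optimal safe policies. Neither paper bounds the number of episodes. For history-dependent rewards on finite MDPs, Bourel et al. (2023) and Lin and Zhang (2024) obtain regret bounds that avoid paying for the full product state space. Their rates are sharper than ours in that setting, whereas we ask which classes are learnable at all. Reboul, Croissant, and Halconruy (2026) study masked MDPs in which the learner must discover the valid actions. Our masks are known.

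The star number characterises worst-case active learning (Hanneke and Yang 2015), and Foster et al. (2021b) relate a scale-sensitive version to gap-dependent regret in contextual bandits. For minimax learning in bandits and RL, bounded eluder dimension (Russo and Van Roy 2013), bounded star number (Foster et al. 2021a) and bounded decoupling coefficients (Zhang 2022; Agarwal and Zhang 2022; Chen, Mei, and Bai 2022) are sufficient conditions. Theorem 1 belongs to this line of work. The conditions are not necessary, because of informative actions such as `peek`, which also make posterior sampling far from optimal (Russo and Van Roy 2018). Theorem 2 shows that a condition of this kind becomes necessary once learning must survive masking. For $H=1$, the levelling step is just a pigeonhole argument on the values of the actions. Lemma 4 handles sequential problems.

The closest general characterisation is the decision-estimation coefficient (Foster et al. 2021a; Chen, Mei, and Bai 2022). It applies to any fixed set of policies, and so to each mask, and it also leaves a gap of $\log|\mathcal E|$. However, it is itself a minimax optimisation over exploration strategies. Our result replaces its worst case over masks by a combinatorial parameter, and shows that the optimisation is then unnecessary. Without masks, Brukhim et al. (2025) show that no combinatorial dimension of the usual kind characterises bandit learnability.

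The construction at moves in Lemma 4 was suggested by the monotone transport proof of the one-dimensional Prékopa–Leindler inequality (see Gardner 2002).

## 8 Conclusions and Future Work

We have shown that a problem is efficiently learnable under every pure-past action mask exactly when its star number is small, and that masked posterior sampling then learns it under all masks. The result holds for every fixed reward and every finite class of environments, including partially observable ones. As far as polynomial sample complexity is concerned, the learner can therefore be chosen before the safety constraint is known.

The result is statistical: the algorithm must maintain a posterior and plan under the mask, and both can be expensive. The polynomial factors are not optimised, and we do not know whether the dependence on $\log|O|$ is needed. The hard mask of Theorem 2 may also need exponentially long formulas, so it would be interesting to characterise learnability under short PPAMs alone. Another direction is the multi-agent setting, where each mask sees only a local history.
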